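\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\I}{\mathcal I}
\newcommand{\N}{\mathcal N}
\newcommand{\oN}{\overline{\mathcal N}}
\newcommand{\Vl}{V_{\mathrm{loc}}}
\newcommand{\one}{\mathbf 1}

\title{The Exact Price of Local Information Exchange\\ in Robust Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network of uncertain linear systems can be controlled locally if each agent announces a set that contains its future states and guards against the sets announced by its neighbors. Darivianakis, Georghiou, Shafiee and Lygeros proved that this design is a conservative approximation of the partially nested design, and that the two agree on acyclic networks of depth one. We determine the worst-case loss on every network. For centralized, partially nested and neighbor feedback benchmarks, we identify a set of \emph{critical arcs} and collect their coupling gains in a matrix $\Gamma$. The worst-case ratio of optimal values is exactly $\|(I+\Gamma)(I-\Gamma)^{-1}\|_1$ if $\Gamma$ has spectral radius below one, and it is infinite otherwise. The comparison is with arbitrary nonlinear policies. Constraints that are affected by the coupling require an explicit margin, which is also sharp. It follows that depth one is necessary for agreement with the partially nested design on all instances, and that forecast sets always match the best policy using the same links if and only if the network is a multitree.
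\end{abstract}
\textbf{Keywords:} robust optimization; network control; state forecast sets; information structures; suboptimality bounds; small-gain conditions.

\section{Introduction}

Power systems, building districts and supply chains consist of agents that influence each other physically but cannot, or prefer not to, share all their measurements. Anyone who restricts communication in such a network needs to know how much performance the restriction can cost. Direct computation is rarely possible. Partially nested information leads to convex design problems \cite{HoChu}, whereas sparser information gives the agents an incentive to signal through their inputs \cite{Witsenhausen}.

A common remedy is to let each agent treat the states of its neighbors as bounded disturbances \cite{Farina}. The bounding sets can be optimized together with the policies, under the name of assume-guarantee contracts \cite{Ghasemi,LinBitarAG} or state forecast sets \cite{DGSL}. Darivianakis et al.\ \cite{DGSL} formulate this design for arbitrary sets and policies. They show that its optimal value is at least that of the partially nested design \cite[Theorem~3]{DGSL}, with equality on acyclic networks of depth one \cite[Proposition~1]{DGSL}. They give no bound in the opposite direction for other networks.

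Several related gaps have been quantified. Information relaxations yield computable lower bounds for a given instance \cite{LinBitarRelax}, and van Dijk et al.\ \cite{vanDijk} derive a state-dependent bound on the gap between clustered and centralized predictive control. For unconstrained linear quadratic problems there are classical suboptimality indices \cite{Siljak}, competitive ratios under limited model information \cite{Farokhi}, and bounds that decay exponentially in the communication radius \cite{Shin,ZhouMatias}. For Boolean networks, a contract-based synthesis is complete on forests under conditions on the specification \cite{SahinOzay}. To our knowledge, neither the worst-case loss of optimized forecast sets nor the class of networks on which it vanishes has been determined.

This paper makes the following contributions.
\begin{itemize}
\item[$\diamond$] We strengthen \cite[Theorem~3]{DGSL} to a two-sided estimate that holds for every network and horizon. Only the gains of the critical arcs enter the estimate. The benchmark may be the centralized design, the partially nested design, or any of the generally non-convex designs that lie between neighbor feedback and partially nested information.
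\item[$\diamond$] We show that the estimate is sharp, as the horizon grows, for every network, every gain matrix and each of these benchmarks. This gives a closed formula for the worst-case ratio of optimal values and characterizes the networks on which nothing is lost.
\item[$\diamond$] We show that, when the coupling does not affect the constraints, the optimal guarantee against the centralized design is already achieved by forecast sets described by one scalar per agent.
\end{itemize}

The proofs borrow several ideas. Correcting a reference trajectory by linear feedback is the basis of tube-based control \cite{Mayne}, and spectral conditions on gain matrices come from small-gain theory \cite{Dashkovskiy,Siljak}. The lower bound uses the computation tree known from belief propagation \cite{Weiss}, a worst-case version of the one-time pad \cite{Shannon}, and the extremal role of the simplex in Jung's problem for normed spaces \cite{Bohnenblust}.

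Section~\ref{sec:form} states the design problems and Section~\ref{sec:main} contains the main results. Section~\ref{sec:scaled} treats scaled forecast sets, and Section~\ref{sec:ex} works through examples. The proofs are collected in Appendix~\ref{app}.

\textbf{Notation:} We write $\mc M=\{1,\dots,M\}$ for the set of agents, $x_i$ for a whole trajectory and $x_i^t$ for its history through stage $t$. Vector inequalities are componentwise, $\one$ is the vector of ones and $e_j$ is a unit vector. For a square matrix $\Gamma$, the spectral radius is $\rho(\Gamma)$, the largest absolute column sum is $\|\Gamma\|_1$, and
\[
S_T(\Gamma)=\sum_{k=1}^T\Gamma^k,\qquad P_T(\Gamma)=I+2S_T(\Gamma).
\]
Walks are directed, may repeat agents and may have no arcs. An infeasible problem has value $+\infty$, and $0\cdot\infty=0$.

\section{Problem formulation}\label{sec:form}

The physical network is a directed graph on $\mc M$ without self-loops. The set $\N_i$ of \emph{neighbors} of agent $i$ contains the agents $j$ with an arc $j\to i$. The set $\oN_i$ contains all agents with a walk to $i$, including $i$ itself.

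\subsection{Dynamics, constraints and costs}

We use the model of \cite{DGSL}. From a known initial state, agent $i$ evolves according to
\begin{equation}\label{dyn}
x_{i,t+1}=A_{i,t}x_{i,t}+\sum_{j\in\N_i}B_{ij,t}x_{j,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t=1,\dots,T.
\end{equation}
In stacked form, $x_i=A_ix_{i,1}+\sum_{j\in\N_i}B_{ij}x_j+D_iu_i+E_i\xi_i$. The uncertainty $\xi_i$ ranges over a nonempty compact polyhedron $\Xi_i$, and the joint uncertainty set is $\prod_i\Xi_i$. The state-input \emph{pair} $w_i=(x_i,u_i)$ must lie in $\mc O_i=\{w:H_iw\le h_i\}$ and incurs the cost
\[
J_i(w_i)=\sum_{t=1}^T\big(\|Q_ix_{i,t}\|_q+\|R_iu_{i,t}\|_q\big),\qquad q\in\{1,\infty\}.
\]
An \emph{instance} is a choice of all these data, including the horizon and the dimensions. We assume that each $E_{i,t}$ has full column rank. The further rank assumptions of \cite{DGSL} are not needed for the upper bounds, and Proposition~\ref{prop:rank} addresses them for the lower bounds.

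\subsection{Designing policies with a prescribed information structure}

An \emph{information structure} $\I$ assigns to agent $i$ a set $\I_i\supseteq\N_i\cup\{i\}$ of observed agents. A policy $\pi$ consists of arbitrary functions $u_{i,t}=\pi_{i,t}(x^t_{\I_i})$. Let $\mc Z_i^\pi$ be the set of pairs of agent $i$ that occur in closed loop as the joint uncertainty varies. The benchmark problem is
\begin{equation}\label{bench}
V_\I=\inf_\pi\Big\{\sum_{i\in\mc M}\sup_{w\in\mc Z_i^\pi}J_i(w)\;:\;\mc Z_i^\pi\subseteq\mc O_i\quad\forall i\in\mc M\Big\}.
\end{equation}
Throughout, $\I$ belongs to one of two families.
\begin{itemize}
\item It is \emph{upstream} if $\I_i\subseteq\oN_i$ for all $i$. The extreme cases are \emph{neighbor feedback}, $\I_i=\N_i\cup\{i\}$, and \emph{partially nested} information, $\I_i=\oN_i$.
\item It is \emph{two-way} if $i\in\I_j$ for every arc $j\to i$. The main case is \emph{centralized} information, $\I_i=\mc M$.
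\end{itemize}
The centralized and partially nested cases are Problems (4a) and (5a) of \cite{DGSL}.

\subsection{Designing policies with state forecast sets}

In the local design, agent $j$ announces a nonempty set $\mc X_j$ of state trajectories. Agent $i$ replaces $x_j$ in \eqref{dyn} by an uncertain trajectory $\zeta_j\in\mc X_j$ and applies a policy $u_{i,t}=\Psi_{i,t}(\xi_i^{t-1},\zeta^t_{\N_i})$. Let $\mc Z_i(\Psi,\mc X)$ be the set of pairs obtained as $(\xi_i,\zeta_{\N_i})$ ranges over $\Xi_i\times\prod_{j\in\N_i}\mc X_j$, and let $\ell_i$ be the supremum of $J_i$ on this set. Problem (6b) of \cite{DGSL} is
\begin{equation}\label{local}
\Vl=\inf_{\Psi,\mc X}\Big\{\sum_{i\in\mc M}\ell_i\;:\;(x_i,u_i)\in\mc O_i,\ x_i\in\mc X_i\quad\forall (x_i,u_i)\in\mc Z_i(\Psi,\mc X),\ \forall i\in\mc M\Big\}.
\end{equation}
As in the proof of \cite[Proposition~1]{DGSL}, the forecast sets are otherwise unrestricted. The sets constructed in Theorem~\ref{thm:upper} are compact whenever the benchmark policy is continuous.

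\section{The price of local information exchange}\label{sec:main}

A forecast set tells agent $i$ which trajectories of agent $j$ are possible. It does not tell agent $i$ how these trajectories are related to its other observations. We first identify the arcs on which this matters.

Let $\I$ be upstream, and call $k\to r$ an \emph{information arc} if $k\in\I_r$. A physical arc $j\to i$ is \emph{bypassed} if some $k\in\oN_j\setminus\{j\}$ has a walk of information arcs to $i$ that avoids $j$. The case $k=i$ is allowed, so every arc on a cycle is bypassed. An arc is \emph{critical} if it is the last arc of a physical walk whose first arc is bypassed. In particular, bypassed arcs are critical. If $\I$ is two-way, all arcs are called critical. The definitions agree when $\I$ belongs to both families, since every arc then lies on a cycle.

For partially nested information, $j\to i$ is critical exactly when $\N_j\ne\emptyset$. Indeed, agent $i$ observes every $k\in\N_j$, which gives a bypass. If $\N_j=\emptyset$, the arc is not bypassed and no longer walk ends with it.

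We next measure the strength of the coupling. For each arc $j\to i$, choose a causal linear map $K_{ij}$ from state trajectories of $j$ to input trajectories of $i$. The choice $K_{ij}=0$ is allowed. If agent $i$ answers a change $\zeta$ in $x_j$ with the input $K_{ij}\zeta$, its pair changes by
\[
G_{ij}\zeta=\big((B_{ij}+D_iK_{ij})\zeta,\;K_{ij}\zeta\big).
\]
We call $\gamma_{ij}\ge0$ a \emph{cost gain} and $\theta_{ij}\ge0$ a \emph{constraint gain} of the arc if, for all vectors $w_j=(x_j,u_j)$,
\begin{equation}\label{gain}
J_i(G_{ij}x_j)\le\gamma_{ij}J_j(w_j),\qquad \|H_iG_{ij}x_j\|_\infty\le\theta_{ij}\|H_jw_j\|_\infty .
\end{equation}
Such numbers exist, for example, if $Q_j$ and $H_j$ have full column rank. The matrices $\Gamma$ and $\Theta$ contain the gains of all arcs and zeros elsewhere. The matrices $\Gamma_\I$ and $\Theta_\I$ retain only the critical arcs. If only the inputs are constrained, then $K_{ij}=0$ permits $\Theta=0$.

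For a benchmark policy $\pi$, define the worst-case costs and two measures of spread by
\[
c_i=\sup_{w\in\mc Z_i^\pi}J_i(w),\qquad d_i=\sup_{w,w'\in\mc Z_i^\pi}J_i(w-w'),\qquad b_i=\sup_{w,w'\in\mc Z_i^\pi}\|H_i(w-w')\|_\infty .
\]
Let $V_\I^\Theta$ be the value of Problem~\eqref{bench} when its constraints are replaced by
\begin{equation}\label{margin}
H_iw+[S_T(\Theta_\I)b]_i\one\le h_i\qquad\forall w\in\mc Z_i^\pi,\ \forall i\in\mc M.
\end{equation}
Thus $V_\I^\Theta=V_\I$ whenever $\Theta_\I=0$.

\begin{theorem}\label{thm:upper}
Suppose that \eqref{gain} holds on the critical arcs. For every policy $\pi$ with finite costs that satisfies \eqref{margin}, Problem~\eqref{local} has a feasible solution with
\begin{equation}\label{vector}
\ell\;\le\;c+S_T(\Gamma_\I)\,d\;\le\;P_T(\Gamma_\I)\,c .
\end{equation}
Moreover,
\begin{equation}\label{sandwich}
V_\I\;\le\;\Vl\;\le\;\|P_T(\Gamma_\I)\|_1\,V_\I^\Theta .
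\end{equation}
\end{theorem}

For partially nested information, the left inequality in \eqref{sandwich} is \cite[Theorem~3]{DGSL}. A network of depth one then has no critical arcs, so the right inequality contains \cite[Proposition~1]{DGSL}. The theorem does not require small gains, and it places no condition on the arcs that are not critical.

The next theorem shows that every term in \eqref{vector} is needed, for all agents at once.

\begin{theorem}\label{thm:lower}
Fix a network, an information structure $\I$, a number $\gamma_{ij}>0$ for each arc, and $q\in\{1,\infty\}$. For all $c\in\mathbb R^M_+$, $L\ge1$ and $\varepsilon\in(0,1)$, there is an instance without constraints in which the $\gamma_{ij}$ are cost gains for $K_{ij}=0$, some continuous policy for Problem~\eqref{bench} has worst-case costs at most $c+\varepsilon\one$, and every feasible solution of Problem~\eqref{local} satisfies
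\[
\ell\;\ge\;(1-\varepsilon)\,P_L(\Gamma_\I)\,c .
\]
\end{theorem}

The dimensions and horizons of these instances grow with $1/\varepsilon$ and $L$. Their matrices vary over time and their uncertainty sets couple different stages, as the model of \cite{DGSL} allows. Together, the two theorems give the exact price.

\begin{corollary}\label{cor:price}
Fix a network, an information structure $\I$, and a number $\gamma_{ij}>0$ for each arc. Over all instances that admit these cost gains with $\Theta_\I=0$ and have $0<V_\I<\infty$,
\begin{equation}\label{price}
\sup\frac{\Vl}{V_\I}=
\begin{cases}
\big\|(I+\Gamma_\I)(I-\Gamma_\I)^{-1}\big\|_1&\text{if }\rho(\Gamma_\I)<1,\\[1mm]
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
\end{corollary}

For example, suppose that the gains of the critical arcs leaving each agent sum to at most $\gamma<1$. The ratio is then at most $(1+\gamma)/(1-\gamma)$, regardless of the number of agents, the horizon and the dimensions. The lower bound does not depend on degenerate system matrices.

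\begin{proposition}\label{prop:rank}
The supremum in \eqref{price} is unchanged if $A_{i,t}$, $D_{i,t}$, $E_{i,t}$, $Q_i$ and $R_i$ must have full column rank and $B_{i,t}=[B_{ij,t}]_{j\in\N_i}$ must have maximal rank. On acyclic networks, $B_{i,t}$ may also be required to have full column rank.
\end{proposition}

The last requirement cannot be imposed on all networks. Counting dimensions rules it out as soon as an agent on a cycle has two neighbors.

We can now characterize the networks on which nothing is lost. A network is a \emph{multitree} if there is at most one walk from $k$ to $i$ for all $k,i\in\mc M$. Chains, arborescences and all other orientations of trees are multitrees.

\begin{corollary}\label{cor:exact}
The equality $\Vl=V_\I$ holds for all instances on a network, with arbitrary constraints and gains, if and only if no arc is critical. This means that
\begin{itemize}
\item[(i)] for centralized information, the network has no arcs;
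\item[(ii)] for partially nested information, the network has no walk with two arcs;
\item[(iii)] for neighbor feedback, the network is a multitree.
\end{itemize}
If some arc is critical, then $\Vl/V_\I$ is unbounded over the instances on the network, and Problem~\eqref{local} can be infeasible while Problem~\eqref{bench} is feasible.
\end{corollary}

On a multitree, any gap to the partially nested design is therefore caused by the missing links. No other causal policy that uses the same measurements can reduce it.

\begin{remark}
The margin in \eqref{margin} is sharp in the worst case. Take the instance of Theorem~\ref{thm:lower} with $c=\one$ and add the polyhedral constraints $J_i(w)\le\lambda_i$, written so that $\|H_iw\|_\infty=J_i(w)$ and $h_i=\lambda_i\one$. Then $\Theta=\Gamma$, and \eqref{margin} holds if $\lambda\ge(1+\varepsilon)P_T(\Gamma_\I)\one$. Problem~\eqref{local} is infeasible unless $\lambda\ge(1-\varepsilon)P_L(\Gamma_\I)\one$. If $\rho(\Gamma_\I)<1$, the two thresholds have the same limit as $L\to\infty$ and $\varepsilon\to0$.
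\end{remark}

For the two convex benchmarks, a strictly feasible policy lets us compare with the original, untightened optimum.

\begin{corollary}\label{cor:slater}
In Theorem~\ref{thm:upper}, let $\I$ be centralized or partially nested. Put $\bar b_i=\sup_{w,w'\in\mc O_i}\|H_i(w-w')\|_\infty$ and $\mu=\|S_T(\Theta_\I)\bar b\|_\infty$. Suppose that a benchmark policy with objective value $\bar V<\infty$ satisfies every constraint with slack $\sigma>0$, where $\sigma\ge\mu$. Then
\[
\Vl\le\|P_T(\Gamma_\I)\|_1\Big(V_\I+\frac{\mu}{\sigma}(\bar V-V_\I)\Big).
\]
\end{corollary}

\section{Approximation by scaled state forecast sets}\label{sec:scaled}

The solution behind Theorem~\ref{thm:upper} is built from a benchmark policy, and its forecast sets can be complicated. In computations, one usually restricts each set to a scaled copy of a fixed set \cite[Section~4]{DGSL}. We show that a suitable fixed set preserves the worst-case guarantee against the centralized value $V_{\mathrm{cen}}$.

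The \emph{isolated problem} of agent $i$ is to minimize its worst-case cost subject to $w_i\in\mc O_i$, with the terms $B_{ij,t}x_{j,t}$ deleted from \eqref{dyn}.

\begin{proposition}\label{prop:scaled}
Suppose that \eqref{gain} holds on all arcs with $\Theta=0$ and $\rho(\Gamma)<1$. For each $i$, let $\Psi_i^0(\xi_i)$ be a strictly causal feasible policy for the isolated problem whose cost $c_i^0<\infty$ is within a factor $\alpha\ge1$ of optimal. Put $y=(I-\Gamma)^{-1}c^0$. Then
\[
\Psi_i(\xi_i,\zeta_{\N_i})=\Psi_i^0(\xi_i)+\sum_{j\in\N_i}K_{ij}\zeta_j,\qquad \mc X_i=\{x:J_i(x,0)\le y_i\}
\]
is feasible in Problem~\eqref{local}, with objective value at most $\alpha\,\|(I+\Gamma)(I-\Gamma)^{-1}\|_1V_{\mathrm{cen}}$.
\end{proposition}

The radii are the limit of the iteration $y_i\leftarrow c_i^0+\sum_{j\in\N_i}\gamma_{ij}y_j$, in which neighbors exchange one number per round. By Corollary~\ref{cor:price}, no richer class of sets or policies improves the factor obtained for $\alpha=1$.

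\begin{remark}
Gains can often be bounded independently of the horizon. Suppose that $Q_i=I$ and that the stage matrices are constant, equal to $\hat A_i$, $\hat B_{ij}$ and $\hat D_i$. Let $F_i$ satisfy $\|(\hat A_i+\hat D_iF_i)^k\|_q\le C_i\lambda_i^k$ for all $k\ge0$, with $\lambda_i<1$. Define $K_{ij}$ by $u_t=F_iz_t$, where $z_1=0$ and $z_{t+1}=(\hat A_i+\hat D_iF_i)z_t+\hat B_{ij}\zeta_t$. Summing the geometric series gives the cost gain
$\gamma_{ij}=C_i(1+\|R_iF_i\|_q)\|\hat B_{ij}\|_q/(1-\lambda_i)$.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{A chain of three agents}

The chain $1\to2\to3$ shows where the factor $2$ in $P_T$ comes from. Agent~1 holds an uncertain key $\kappa$ in the unit simplex of $\mathbb R^n$. Agent~2 is about to move to an uncertain point $a$ of the same simplex, at cost $\|a\|_1=1$. One stage before it does so, its state displays $a-\kappa$ at negligible cost. Agent~3 must then commit to a guess $g$ with $\one^\top g=1$, and it later pays $\gamma\|a-g\|_1$.

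With partially nested information, agent~3 sees the key, recovers $a$ and pays nothing. With local information it may see $a-\kappa=0$, which is consistent with every $a$. Its worst-case cost is then at least $2\gamma(1-1/n)$. The ratio approaches $1+2\gamma$, which is the value of \eqref{price}.

\subsection{Effect of the network topology}

Table~\ref{tab} evaluates \eqref{price} when all arcs have the same gain. The first network is the working example of \cite{DGSL}. It is a multitree, so its forecast sets lose nothing against neighbor feedback. The diamond is acyclic and yet incurs a loss, because agent~4 treats two correlated neighbors as independent.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Network&Centralized&Partially nested&Neighbor feedback\\
\midrule
$1\to2\to3\to4,\ 5\to3$&$1+2(\gamma+\gamma^2+\gamma^3)$&$1+2(\gamma+\gamma^2)$&$1$\\
$1\to2\to4,\ 1\to3\to4$&$1+4(\gamma+\gamma^2)$&$1+2\gamma$&$1+2\gamma$\\
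Directed cycle, $\gamma<1$&$\frac{1+\gamma}{1-\gamma}$&$\frac{1+\gamma}{1-\gamma}$&$\frac{1+\gamma}{1-\gamma}$\\
\bottomrule
\end{tabular}
\caption{The exact worst-case ratio $\Vl/V_\I$ when every arc has gain $\gamma$.}\label{tab}
\end{table}

\begin{thebibliography}{99}\small
\bibitem{Bohnenblust} F.~Bohnenblust. Convex regions and projections in Minkowski spaces. \emph{Annals of Mathematics}, 39, 1938.
\bibitem{DGSL} G.~Darivianakis, A.~Georghiou, S.~Shafiee and J.~Lygeros. A robust optimization approach to network control using local information exchange. arXiv:2405.00148, 2024.
\bibitem{Dashkovskiy} S.~Dashkovskiy, B.~S.~R\"uffer and F.~R.~Wirth. An ISS small gain theorem for general networks. \emph{Mathematics of Control, Signals, and Systems}, 19, 2007.
\bibitem{Farina} M.~Farina and R.~Scattolini. Distributed predictive control: A non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. \emph{Automatica}, 48, 2012.
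\bibitem{Farokhi} F.~Farokhi, C.~Langbort and K.~H.~Johansson. Decentralized disturbance accommodation with limited plant model information. arXiv:1112.5032, 2011.
\bibitem{Ghasemi} K.~Ghasemi, S.~Sadraddini and C.~Belta. Compositional synthesis for linear systems via convex optimization of assume-guarantee contracts. arXiv:2208.01701, 2022.
\bibitem{HoChu} Y.-C.~Ho and K.-C.~Chu. Team decision theory and information structures in optimal control problems, Part~I. \emph{IEEE Transactions on Automatic Control}, 17, 1972.
\bibitem{LinBitarRelax} W.~Lin and E.~Bitar. A convex information relaxation for constrained decentralized control design problems. arXiv:1708.03991, 2017.
\bibitem{LinBitarAG} W.~Lin and E.~Bitar. Design of robust decentralized controllers via assume-guarantee contracts. arXiv:2012.03328, 2020.
\bibitem{Mayne} D.~Q.~Mayne, M.~M.~Seron and S.~V.~Rakovi\'c. Robust model predictive control of constrained linear systems with bounded disturbances. \emph{Automatica}, 41, 2005.
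\bibitem{SahinOzay} Y.~E.~Sahin and N.~Ozay. SAT-based distributed reactive control protocol synthesis for Boolean networks. arXiv:1607.03479, 2016.
\bibitem{Shannon} C.~E.~Shannon. Communication theory of secrecy systems. \emph{Bell System Technical Journal}, 28, 1949.
\bibitem{Shin} S.~Shin, Y.~Lin, G.~Qu, A.~Wierman and M.~Anitescu. Near-optimal distributed linear-quadratic regulator for networked systems. arXiv:2204.05551, 2022.
\bibitem{Siljak} D.~D.~\v{S}iljak. \emph{Decentralized Control of Complex Systems}. Academic Press, 1991.
\bibitem{vanDijk} S.~van Dijk, W.~P.~M.~H.~Heemels and P.~Chanfreut Palacio. Online adaptive clustering in robust distributed model predictive control. arXiv:2611.13923, 2026.
\bibitem{Weiss} Y.~Weiss. Correctness of local probability propagation in graphical models with loops. \emph{Neural Computation}, 12, 2000.
\bibitem{Witsenhausen} H.~S.~Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM Journal on Control}, 6, 1968.
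\bibitem{ZhouMatias} C.~Zhou and J.~Matias. Spatiotemporal response decay for near-optimal distributed LQR via system level synthesis. arXiv:2610.11699, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection*{Preliminaries}

A \emph{lift} of the network is a possibly infinite set of nodes, each with a type in $\mc M$, such that every node of type $i$ has exactly one designated neighbor of type $j$ for each $j\in\N_i$. The network is a lift of itself. Give each node of type $i$ its own uncertainty in $\Xi_i$, and let it run \eqref{dyn} and $\Psi_i$ on the states of its designated neighbors. This determines all trajectories by induction on $t$.

\begin{lemma}\label{lem:lift}
If $(\Psi,\mc X)$ is feasible in Problem~\eqref{local}, then in any lift the pair of every node of type $i$ belongs to $\mc Z_i(\Psi,\mc X)$.
\end{lemma}
\begin{proof}
Give each node an arbitrary element of its forecast set. In each round, let all nodes replace their trajectories by their responses to the current trajectories of their neighbors. By feasibility, all trajectories stay in the forecast sets. The state at stage $t+1$ depends on the neighbors only through stage $t$. Hence, after $s$ rounds, the first $s$ stages agree with the trajectories of the lift. Round $T+2$ therefore produces the pair of each node as a response to elements of the forecast sets.
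\end{proof}

Let $\mc F_i$ be the set of $j\in\N_i$ for which $j\to i$ is not critical. For upstream $\I$, put $\mc W_i=\oN_i\setminus\bigcup_{j\in\mc F_i}\oN_j$. Otherwise $\I$ is two-way, so $\mc F_i=\emptyset$, and we put $\mc W_i=\mc M$.

\begin{lemma}\label{lem:graph}
The following hold for every agent $i$.
\begin{itemize}
\item[(a)] If $j\in\mc F_i$, then $\mc F_j=\N_j$.
\item[(b)] The sets $\oN_j$, $j\in\mc F_i$, are pairwise disjoint and do not contain $i$.
\item[(c)] If $r\in\mc W_i$, then $\I_r\subseteq\mc W_i\cup\mc F_i$.
\end{itemize}
\end{lemma}
\begin{proof}
Only the upstream case needs an argument.

(a) A critical arc entering $j$ would make $j\to i$ critical.

(b) If $i\in\oN_j$, then $j\to i$ is bypassed. Now let $j\ne j'$ lie in $\mc F_i$. We have $j\notin\oN_{j'}$, since otherwise the arc $j\to i$ would bypass $j'\to i$. Suppose that $k\in\oN_j\cap\oN_{j'}$. A physical walk from $k$ to $j'$ stays in $\oN_{j'}$ and so avoids $j$. Appending $j'\to i$ gives a bypass of $j\to i$, which is a contradiction.

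(c) We have $\I_r\subseteq\oN_r\subseteq\oN_i$. If the claim fails, then some $k\in\I_r$ lies in $\oN_j\setminus\{j\}$ for some $j\in\mc F_i$. A physical walk from $r$ to $i$ avoids $j$, because $r\notin\oN_j$. Prepending the information arc $k\to r$ gives a bypass of $j\to i$, again a contradiction.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:upper}}

For the left inequality in \eqref{sandwich}, we argue as in \cite[Theorems~2 and~3]{DGSL}. Run a feasible solution of Problem~\eqref{local} on the network with $\zeta_j=x_j$. Since $E_{i,t}$ has full column rank, agent $i$ recovers $\xi_i^{t-1}$ recursively from $(x_i^t,x^t_{\N_i})$. The result is a policy for Problem~\eqref{bench}. By Lemma~\ref{lem:lift}, it is feasible and its costs are at most $\ell$.

\emph{Step 1: the local policies.} Let $\pi$ be as in the theorem, and fix $\bar\xi_r\in\Xi_r$ for every $r$. Agent $i$ simulates the agents in $\mc W_i$ under $\pi$. It uses its true uncertainty $\xi_i$, the value $\bar\xi_r$ for each $r\in\mc W_i\setminus\{i\}$, and $\zeta_j$ as the state of each $j\in\mc F_i$. By Lemma~\ref{lem:graph}(b,c), the simulation is well defined, and $\mc W_i$ contains $i$ and $\N_i\setminus\mc F_i$. Denote the simulated pairs by $\tilde w_r=(\tilde x_r,\tilde u_r)$, suppressing their dependence on $i$, and set
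\[
\Psi_i(\xi_i,\zeta_{\N_i})=\tilde u_i+\sum_{j\in\N_i\setminus\mc F_i}K_{ij}(\zeta_j-\tilde x_j).
\]
The input at stage $t$ depends only on $(\xi_i^{t-1},\zeta_{\N_i}^t)$. By linearity, the resulting pair is
\begin{equation}\label{split}
w_i=\tilde w_i+\sum_{j\in\N_i\setminus\mc F_i}G_{ij}(\zeta_j-\tilde x_j).
\end{equation}

Suppose that each $\zeta_j$ with $j\in\mc F_i$ is the state part of an element of $\mc Z_j^\pi$. We claim that
\begin{equation}\label{real}
\tilde w_r\in\mc Z_r^\pi\qquad\forall r\in\mc W_i.
\end{equation}
If $j\in\mc F_i$, then $\I$ is upstream, so the closed-loop trajectory of $j$ depends only on $\xi_{\oN_j}$. Choose a value of $\xi_{\oN_j}$ that produces $\zeta_j$. By Lemma~\ref{lem:graph}(b), these choices and the uncertainties used in the simulation concern disjoint sets of agents. They can therefore be extended to an element of $\prod_r\Xi_r$. By Lemma~\ref{lem:graph}(c) and induction on $t$, the closed loop for this element coincides with the simulation on $\mc W_i$. This proves \eqref{real}.

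\emph{Step 2: the forecast sets.} Put $\mc Z_i^0=\mc Z_i^\pi$. Recursively, let $\mc X_i^s$ be the set of state parts of $\mc Z_i^s$, and let $\mc Z_i^{s+1}=\mc Z_i(\Psi,\mc X^s)$.

The sets $\mc X_i^s$ and $\mc X_i^{s+1}$ have the same projection onto the first $s+1$ stages. For $s=0$ this holds because the initial state is fixed. The induction step holds because $x_i^{s+2}$ depends only on $\xi_i$ and $\zeta_{\N_i}^{s+1}$. In particular, $\mc X^{T-1}$ and $\mc X^T$ agree on the first $T$ stages. The whole pair $w_i$ depends only on $\xi_i$ and $\zeta^T_{\N_i}$, so $\mc Z_i^{T+1}=\mc Z_i^T$. We choose $\mc X=\mc X^T$. Then $\mc Z_i(\Psi,\mc X)=\mc Z_i^T$, and the constraints $x_i\in\mc X_i$ hold. If $\pi$ is continuous, all these sets are continuous images of compact sets.

\emph{Step 3: distance from the benchmark.} We prove two statements by induction on $s$.
\begin{itemize}
\item[(i)] If $\mc F_i=\N_i$, then $\mc Z_i^s\subseteq\mc Z_i^\pi$.
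\item[(ii)] For every $w\in\mc Z_i^s$ there is $w'\in\mc Z_i^\pi$ with $J_i(w-w')\le[S_s(\Gamma_\I)d]_i$ and $\|H_i(w-w')\|_\infty\le[S_s(\Theta_\I)b]_i$.
\end{itemize}
Both are clear for $s=0$, where $S_0=0$. Let $w_i\in\mc Z_i^{s+1}$ be a response to trajectories $\zeta_j$ that are the state parts of $w_j\in\mc Z_j^s$. For $j\in\mc F_i$, Lemma~\ref{lem:graph}(a) and (i) give $w_j\in\mc Z_j^\pi$. Hence \eqref{real} applies.

If $\mc F_i=\N_i$, then $w_i=\tilde w_i$, which proves (i). In general, (ii) and \eqref{real} give $J_j(w_j-\tilde w_j)\le d_j+[S_s(\Gamma_\I)d]_j$ for $j\in\N_i\setminus\mc F_i$. By \eqref{split} and \eqref{gain},
\[
J_i(w_i-\tilde w_i)\le\sum_{j\in\N_i\setminus\mc F_i}\gamma_{ij}\big(d_j+[S_s(\Gamma_\I)d]_j\big)=[S_{s+1}(\Gamma_\I)d]_i .
\]
The same computation applies to the seminorms $\|H_i\,\cdot\,\|_\infty$, with $\Theta_\I$ and $b$. Thus (ii) holds with $w'=\tilde w_i$.

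Take $s=T$. Statement (ii) and \eqref{margin} give $\mc Z_i^T\subseteq\mc O_i$, so $(\Psi,\mc X)$ is feasible. Statement (ii) and $d\le2c$ give \eqref{vector}. Finally, $\one^\top\ell\le\|P_T(\Gamma_\I)\|_1\one^\top c$, and taking the infimum over $\pi$ proves \eqref{sandwich}. \qed

\subsection*{Proof of Theorem~\ref{thm:lower}}

Fix an integer $n\ge1/\varepsilon$. Let $\Delta$ be the unit simplex in $\mathbb R^n$, and put $\beta=2(1-1/n)$. In any dimension $m$, let $\Pi(g)=g+(1-\one^\top g)\one/m$, so that $\one^\top\Pi(g)=1$. If $\omega$ is a uniformly random vertex of $\Delta$ and $\one^\top g=1$, then
\begin{equation}\label{simplex}
\mathbb E\|\omega-g\|_1=\frac1n\Big(\sum_{l=1}^n|1-g_l|+(n-1)\|g\|_1\Big)\ge\frac{(n-1)+(n-1)}n=\beta .
\end{equation}

\emph{Step 1: registers and episodes.} Each state is divided into blocks, called \emph{signal registers} and \emph{cost registers}. Every assignment below uses a new register, which is zero at all other stages. A \emph{free} register is a signal register that equals a dedicated block of the agent's input at the preceding stage. Each agent has uncertain parameters that range independently over $\Delta$. Parameters and constants enter a register at stage $t$ through $\xi_{i,t-1}$. All assignments are affine, so they define dynamics of the form \eqref{dyn} with $x_{i,1}=0$, $E_{i,t}=I$ and compact polyhedra $\Xi_i$.

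The horizon consists of $M$ consecutive episodes, one for each agent $j$. Each episode has its own parameters and ends with a stage at which all states are zero. Stages are numbered from $1$ within each episode. Let $\mc C_j$ be the set of $i$ for which $j\to i$ is critical. If $\mc C_j=\emptyset$, the episode only assigns the constant $c_j$ to a scalar cost register of $j$ at stage~2.

Otherwise, Steps 2 and 3 specify a stage $\tau$, a cost register $y$ of agent $j$ at stage $\tau+1$ with $\|y\|_1\ge c_j$, and a cost register of each $i\in\mc C_j$ at stage $\tau+2$, called its \emph{error}. The errors are then propagated. For $t=\tau+2,\dots,\tau+L$ and every critical arc $k\to r$, each cost register assigned to $k$ at stage $t$ is multiplied by $\gamma_{rk}$ and copied to a new cost register of $r$ at stage $t+1$.

\emph{Step 2: the episode for two-way information.} Let $\tau=2$. Each $i\in\mc C_j$ has a parameter $a_i$, which appears in one of its signal registers at stage~2. Set $y=c_j\Pi(u)$, where $u$ is a block of the input of $j$ at stage~2, with coordinates indexed by $\{1,\dots,n\}^{\mc C_j}$. Let $m_i(y)\in\mathbb R^n$ be obtained by summing over all indices except that of $i$. This map preserves the sum of the entries and does not increase the $1$-norm. The error of $i$ is $\gamma_{ij}(m_i(y)-c_ja_i)$.

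In the benchmark, agent $j$ observes all the $a_i$ and chooses $u=\bigotimes_{i\in\mc C_j}a_i$. Then $\|y\|_1=c_j$ and all errors vanish.

\emph{Step 3: the episode for upstream information.} If all critical arcs leaving $j$ are bypassed, put $p=0$ and $j_0=j$. Otherwise there is a physical walk $j_0\to j_1\to\dots\to j_p=j$, with $p\ge1$, whose first arc is bypassed. Put $\tau_s=M+1+2s$ and $\tau=\tau_p$. Agent $j_s$ has a parameter $a_s$ for $s=0,\dots,p$. Each $k\in\oN_{j_0}\setminus\{j_0\}$ has a parameter $\kappa_k$, its \emph{key}. For each such $k$, fix a physical path to $j_0$ without repeated agents. The assignments are as follows.
\begin{itemize}
\item[(1)] The key $\kappa_k$ appears in a signal register of $k$ at stage~2. It is copied through signal registers along its path, one arc per stage, until it reaches the last agent before $j_0$. This happens by stage $M$. That agent carries it forward until stage $M$. Call the resulting register $\hat\kappa_k$.
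\item[(2)] At stages $3,\dots,M$, every agent except $j_0$ has one free register for each key.
\item[(3)] At stage $\tau_0$, agent $j_0$ has the signal registers $a_0-\hat\kappa_k$, one for each key.
\item[(4)] For $s=0,\dots,p-1$, agent $j_s$ has the signal register $z_s=a_s$ at stage $\tau_s+1$. At the same stage, agent $j_{s+1}$ has a free register $f_s$. At stage $\tau_{s+1}$, agent $j_{s+1}$ has the signal register $f_s-z_s+a_{s+1}$.
\item[(5)] At stage $\tau+1$, agent $j$ has the cost register $y=c_ja_p$, and each $i\in\mc C_j$ has a free register $g_i$. The error of $i$ is $\gamma_{ij}(y-c_j\Pi(g_i))$.
\end{itemize}

In the benchmark, the agents use the registers in (2) to relay each key along a shortest-path tree of information arcs that avoids $j_0$. These paths have at most $M-2$ arcs. Thus the head of every bypassed arc leaving $j_0$ knows some key by stage $M$, and it recovers $a_0$ from (3) at stage $\tau_0$.

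If $p\ge1$, agent $j_1$ chooses $f_0=a_0$, so its state displays $a_1$ at stage $\tau_1$. Repeating this along the walk, the state of $j$ displays $a_p$ at stage $\tau$. In either case, every $i\in\mc C_j$ knows $a_p$ at stage $\tau$ and chooses $g_i=a_p$. Again $\|y\|_1=c_j$ and all errors vanish.

\emph{Step 4: costs and gains.} Change coordinates by multiplying all inputs by $\delta>0$, and all signal registers at stage $t$ of the full horizon by $\delta^t$. Rescale $\Xi_i$ so that $E_{i,t}=I$ still holds. In the new coordinates, let $J_i=\sum_{t\le T}(\|x_{i,t}\|_1+\|u_{i,t}\|_1)$. For $q=1$ this means $Q_i=I$ and $R_i=I$. For $q=\infty$, take all sign vectors as the rows of $Q_i$ and $R_i$. With unused inputs set to zero, the benchmark policy is continuous and its costs are $c+O(\delta)$.

For $K_{rk}=0$, the smallest cost gain of $k\to r$ is the largest cost caused at $r$, with zero input, by a unit impulse in one coordinate of $x_k$. An impulse in a cost register reaches at most one cost register of $r$, for one stage, with norm at most $\gamma_{rk}$. An impulse in a signal register reaches only signal registers at later stages, because the only signal registers that feed cost registers are free. It therefore costs $O(\delta)$. For small $\delta$, the gains and the benchmark costs are as claimed. We continue to describe the registers in the original coordinates.

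\emph{Step 5: the computation tree.} Let $(\Psi,\mc X)$ be feasible, and fix an agent $i_0$. Consider the lift whose nodes are the physical walks ending at $i_0$. The type of a node is the first agent of the walk. Its designated neighbors, or \emph{children}, are obtained by prepending an arc. This lift is a tree whose root is the walk with no arcs. By Lemma~\ref{lem:lift}, $\ell_{i_0}$ is at least the expected cost of the root under any random choice of the parameters at the nodes.

We will choose the parameters among the vertices of $\Delta$, independently across episodes. Each trajectory depends on finitely many of them, so all expectations are finite sums. Our aim is to ensure that, in the episode of $j$,
\begin{equation}\label{error}
\mathbb E\|\text{error}\|_1\ge\beta\gamma_{ij}c_j\qquad\text{at every node of type }i\in\mc C_j.
\end{equation}

In the two-way case, choose all parameters independently and uniformly. The register $y$ of a child depends only on the parameters in the child's subtree. It is thus independent of the parent's parameter $a_i$, and \eqref{simplex} gives \eqref{error}.

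In the upstream case, draw an independent uniform vertex $\omega_v$ for each node $v$ of type $j$. Let $v_s$ be the node obtained by prepending $j_s\to\dots\to j_p$ to $v$, so that $v_p=v$. Set $a_s=\omega_v$ at $v_s$. Set $\kappa_k=\omega_v$ at the node obtained by prepending the fixed path of $k$ to $v_0$. No parameter of any node receives two values, because $v$ is recovered from that node by deleting a number of arcs determined by the parameter. Set the remaining parameters of the episode to $e_1$.

Fix $v$ and all random vertices except $\omega_v$. We claim that, for each $s$, the trajectory of $v_s$ through stage $\tau_s$ does not depend on $\omega_v$. By causality, the earlier episodes do not depend on $\omega_v$, so it suffices to consider the present one.

For $s=0$, the only registers of $v_0$ assigned through stage $\tau_0$ are those in (3). They equal $\omega_v-\omega_v=0$.

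Suppose that the claim holds for some $s<p$. Among the subtrees of the children of $v_{s+1}$, only that of $v_s$ uses $\omega_v$. The uncertainty of $v_{s+1}$ itself first involves $\omega_v$ at index $\tau_{s+1}-1=\tau_s+1$. Hence the inputs of $v_{s+1}$ through stage $\tau_s$, and its states through stage $\tau_s+1$, do not depend on $\omega_v$. This includes $f_s$. The only register of $v_{s+1}$ assigned at stage $\tau_{s+1}$ equals $f_s-\omega_v+\omega_v=f_s$. This proves the claim.

Now take a node of type $i\in\mc C_j$, and let $v$ be its child of type $j$. The vertex $\omega_v$ is used only in the subtree of $v$. By the claim with $s=p$, the input of the node at stage $\tau$, and hence $g_i$, is independent of $\omega_v$. Its error is $\gamma_{ij}c_j(\omega_v-\Pi(g_i))$, so \eqref{simplex} gives \eqref{error}.

\emph{Step 6: adding the costs.} Propagated errors occupy separate registers, so their norms add. By \eqref{error} and induction on $k=1,\dots,L$, the cost registers of a node of type $r$ at stage $\tau+1+k$ of the episode of $j$ have expected total norm at least $\beta[\Gamma_\I^k]_{rj}c_j$. At a different stage, the root also pays at least $c_{i_0}$ in its own episode. Summing over stages and episodes yields
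\[
\ell_{i_0}\ge c_{i_0}+\beta\,[S_L(\Gamma_\I)c]_{i_0}\ge(1-\varepsilon)[P_L(\Gamma_\I)c]_{i_0}.
\]
Since $i_0$ was arbitrary, the theorem follows. \qed

\subsection*{Proof of Corollary~\ref{cor:price}}

By Theorem~\ref{thm:upper}, the supremum is at most $\sup_T\|P_T(\Gamma_\I)\|_1$. Conversely, apply Theorem~\ref{thm:lower} with $c=e_j$, where column $j$ of $P_L(\Gamma_\I)$ has the largest sum. In this instance agent $j$ pays at least $1$ under every policy. Hence $1\le V_\I\le1+M\varepsilon$, while $\Vl\ge(1-\varepsilon)\|P_L(\Gamma_\I)\|_1$. The supremum therefore equals $\sup_L\|P_L(\Gamma_\I)\|_1$.

If $\rho(\Gamma_\I)<1$, then $P_L(\Gamma_\I)$ increases to $(I+\Gamma_\I)(I-\Gamma_\I)^{-1}$. Otherwise the entries of every power of $\Gamma_\I$ sum to at least $1$, so $\|P_L(\Gamma_\I)\|_1\ge2L/M$. \qed

\subsection*{Proof of Proposition~\ref{prop:rank}}

Take the instance used in the preceding proof, with $(1-\varepsilon)\Gamma$ in place of $\Gamma$. Put $C=(1-\varepsilon)\|P_L((1-\varepsilon)\Gamma_\I)\|_1$. Add unused signal registers so that each state has at least the dimension of the corresponding input. On an acyclic network, proceed in topological order and also make it at least the total dimension of the neighbors' states.

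Enlarge each $\Xi_i$ by adding a box of radius $\eta>0$. Then perturb the entries of $A_{i,t}$, $B_{i,t}$ and $D_{i,t}$ by at most $\eta'$ so that these matrices have maximal rank. By continuity, for small $\eta$ and $\eta'$ the $\gamma_{ij}$ are cost gains and $V_\I\le1+2M\varepsilon$. Also $V_\I>0$, because the added uncertainty enters $x_{i,2}$.

Choose $\eta'$ so small that the perturbation changes each coordinate of the right-hand side of \eqref{dyn} by at most $\eta$ whenever all states and inputs have $1$-norm at most $C$. Suppose that a feasible local solution has objective value below $C$. By Lemma~\ref{lem:lift}, all states and inputs in the computation tree obey this norm bound through stage $T$, for every choice of the uncertainties. We can thus choose the added uncertainty at each node, stage by stage, to cancel the perturbation.

The tree then follows the unperturbed dynamics. Each input is still a causal function of the node's original uncertainty and its children's states, because the cancelling terms are functions of the same data. Steps 5 and 6 of the proof of Theorem~\ref{thm:lower} use no other property of the policies. They give an objective value of at least $C$, a contradiction. Hence $\Vl\ge C$. Letting $\varepsilon\to0$ and then $L\to\infty$ completes the proof. \qed

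\subsection*{Proof of Corollary~\ref{cor:exact}}

If no arc is critical, then $\Gamma_\I=\Theta_\I=0$ and \eqref{sandwich} gives equality. If $j\to i$ is critical, apply Theorem~\ref{thm:lower} with $c=e_j$, $L=1$ and $\varepsilon=1/2$. Then $1\le V_\I\le1+M/2$, and $\ell_i\ge\gamma_{ij}$ for every feasible local solution. The ratio is unbounded as $\gamma_{ij}\to\infty$. For $\gamma_{ij}=1$, adding the polyhedral constraint $J_i\le1/2$ keeps Problem~\eqref{bench} feasible and makes Problem~\eqref{local} infeasible.

Items (i) and (ii) follow from the descriptions of the critical arcs in Section~\ref{sec:main}. For (iii), note that under neighbor feedback all information arcs other than loops are physical. A bypass of $j\to i$ starting at $k$ then gives two different physical walks from $k$ to $i$, one through $j$ and one avoiding it. So a multitree has no critical arcs.

Conversely, suppose that two different walks have the same endpoints. Delete their common final arcs, leaving two walks from some $k$ to some $i$. If one of them has no arcs, then $i\in\oN_j$ for some $j\in\N_i$. Otherwise $k\in\oN_j\cap\oN_{j'}$ for two different neighbors $j,j'$ of $i$. In both cases Lemma~\ref{lem:graph}(b) shows that $\mc F_i\ne\N_i$, so some arc is critical. \qed

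\subsection*{Proof of Corollary~\ref{cor:slater}}

In both structures, $k\in\I_i$ implies $\I_k\subseteq\I_i$. For a fixed policy, \eqref{dyn} and the rank condition on $E_{k,t}$ then show by induction that $x^t_{\I_i}$ and $\xi^{t-1}_{\I_i}$ determine each other. Problem~\eqref{bench} can therefore be written in terms of policies $u_{i,t}=\Phi_{i,t}(\xi_{\I_i}^{t-1})$, as in \cite[Section~2]{DGSL}. The pairs depend affinely on $\Phi$.

Take any feasible policy with objective value $V<\infty$, and mix it with the strictly feasible policy, giving the latter the weight $\mu/\sigma$. The mixture has slack at least $\mu$ and satisfies $b\le\bar b$, so \eqref{margin} holds. Its objective value is at most $V+(\mu/\sigma)(\bar V-V)$. Let $V\to V_\I$ and apply \eqref{sandwich}. \qed

\subsection*{Proof of Proposition~\ref{prop:scaled}}

Let $w_i^0$ be the pair produced by $\Psi_i^0$ in the isolated problem. The proposed policy produces $w_i=w_i^0+\sum_{j\in\N_i}G_{ij}\zeta_j$. Since $\Theta=0$, we have $H_iG_{ij}=0$, and so $w_i\in\mc O_i$. For $\zeta_j\in\mc X_j$, inequality \eqref{gain} with $u_j=0$ gives
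\[
J_i(x_i,0)\le J_i(w_i)\le c_i^0+[\Gamma y]_i=y_i .
\]
The solution is therefore feasible, and $\ell\le y$.

Now take a feasible centralized policy with finite costs $c$. Fix the uncertainties of all agents other than $i$, so that the closed-loop pairs $w_r$ become strictly causal functions of $\xi_i$. The pair $w_i-\sum_{j\in\N_i}G_{ij}x_j$ obeys the isolated dynamics and has a strictly causal input. It lies in $\mc O_i$ and costs at most $c_i+[\Gamma c]_i$. Hence $c^0\le\alpha(I+\Gamma)c$. Since $(I-\Gamma)^{-1}$ is nonnegative and commutes with $I+\Gamma$,
\[
\one^\top y\le\alpha\,\|(I+\Gamma)(I-\Gamma)^{-1}\|_1\,\one^\top c .
\]
Taking the infimum over centralized policies proves the claim. \qed

\end{document}
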